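\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Minimax-Optimal Federated Learning over Unreliable Uplinks: The Price of Unknown Success Probabilities Is $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station trains a smooth and strongly convex model in $K$ rounds with $M$ resource blocks per round. Device $k$ has weight $p_k$, and its transmissions succeed with probability $U_k$. Salehi and Hossain proved a convergence bound for this setting which requires the $U_k$ to be known and diverges when any one of them tends to zero. In this paper, we propose an algorithm that neither knows nor estimates these probabilities: it polls a device repeatedly and gives up after the $j$-th failure with probability $1/(2j)$. After an initial period that depends neither on the links nor on the number of devices, its error is of order $\frac{G^2}{\mu}\big(\sum_k p_k\min\{1,(KMU_k)^{-1/2}\}\big)^2$, where $G$ bounds the gradients and $\mu$ is the strong convexity parameter. For every vector of success probabilities, we prove a matching lower bound for algorithms with memoryless devices, even if they know this vector. In large cells, the lower bound holds for all algorithms. Finally, we determine the exact price of not knowing the links. Asymptotically, and uniformly in the number of devices, the mean squared error of our algorithm is within a factor $\pi/2$ of the minimax value for known links, and no algorithm without this knowledge can guarantee a smaller factor.
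\end{abstract}

\section{Introduction}
\subsection{Motivation}
In federated learning (FL) over a cellular network, a base station (BS) collects model updates through a few unreliable resource blocks. Devices at the cell edge are heard less often than the others, so a plain average of the received updates is biased. Salehi and Hossain \cite{salehi} removed this bias by dividing each update by $q_kU_k$, where $q_k$ is the mean number of blocks given to device $k$ in a round and $U_k$ is its success probability. Let $\kappa=L/\mu$ be the condition number. Building on \cite{li}, their Theorem~1 states that, after $K$ rounds with $E$ local steps each,
\begin{equation}\label{eq:source}
\Ex[F(w_{KE})-F^*]\le\frac{\kappa}{\max\{8\kappa,E\}+KE}\left[\frac{8E^2G^2B}{\mu}+D\right].
\end{equation}
Here $D\ge0$ collects the terms that do not depend on the links, and $B=\sum_kp_k/(q_kU_k)-1$ or $B=\sum_kp_k/(q_kU_k)-1/M$ for sampling without or with replacement, respectively.

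This result leaves three questions open. First, the algorithm needs the exact $U_k$, whereas stochastic geometry only approximates them. They are also hard to measure in a large cell, where most devices are scheduled rarely. How much does it cost not to know them? Second, one very weak link makes \eqref{eq:source} vacuous, however small the weight of that device is. What is the true effect of such links? Third, is any given dependence on $\{U_k\}$ optimal? We answer all three.

\subsection{Related Works}
For known links, the closest result is the cost-aware stochastic gradient descent (SGD) of Mohri \emph{et al.} \cite{mohri}, which applies the classical square-root allocation rule to components with known query costs. With costs $1/U_k$ and an expected budget of $KM$ blocks, it gives an error of order $G^2\Lambda^2/(\mu KM)$, where $\Lambda=\sum_kp_kU_k^{-1/2}$. That work also studies discarding expensive components. Its lower bound is for convex Lipschitz losses and involves a subset of the components.

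Unknown participation statistics have mostly been studied for a server that cannot schedule. FedAU \cite{fedau} estimates one aggregation weight per device, and its variance parameter is the average inverse participation probability when the weights are exact. MIFA \cite{mifa} stores the last update of every device. The analysis in \cite{xiang} requires a positive lower bound on time-averaged participation probabilities. Variance reduction and gradient tracking \cite{scaffold,grudzien,focus} eliminate the effect of data heterogeneity, but they rely on hearing each device many times. To the best of our knowledge, the rate $\Lambda^2/(KM)$ has not been obtained uniformly in the number of devices without knowledge of the links.

Our algorithm combines several known ideas. Following up a random subsample of nonrespondents is due to Hansen and Hurwitz \cite{hansen}. Random truncation with inverse survival weights, and its optimization for a given problem, are developed in \cite{rhee}. Our stopping rule follows the Sibuya distribution, which also appears in Bernoulli factories for the square root \cite{mendo}. The optimization step uses standard step sizes \cite{rakhlin}, weighted averaging \cite{lacoste}, and growing batches \cite{byrd}. What is new is that one stopping rule is near-optimal for all links at once, and that its constant cannot be improved.

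\subsection{Contributions and Organization}
Let $R=KM$ be the total number of resource blocks, and define
\begin{equation}\label{eq:psi}
\Psi=\sum_{k=1}^Np_k\min\Big\{1,\frac1{\sqrt{RU_k}}\Big\},\qquad
\Lambda=\sum_{k=1}^N\frac{p_k}{\sqrt{U_k}},
\end{equation}
with $1/0=\infty$. Note that $R^{-1/2}\le\Psi\le\Lambda R^{-1/2}$. Our contributions are the following.
\begin{itemize}
\item We propose an algorithm that does not use $\{U_k\}$ and has error $\mathcal O(G^2\Psi^2/\mu)$ at a fixed deadline (\textbf{Theorem 1}). The bound has no factor of $\kappa$, $E$ or $N$, no logarithm, and allows $U_k=0$.
\item We prove a matching lower bound for each individual vector $\{U_k\}$, even when the BS knows it (\textbf{Theorem 3}).
\item We identify the exact asymptotic constants of the mean squared error. In units of $G^2\Lambda^2/(\mu^2R)$, the best constant that holds for all cell sizes is $1$ for known links and $\pi/2$ for unknown links (\textbf{Theorems 2 to 4}). The first lower bound is for memoryless devices, and the second is for arbitrary devices.
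\end{itemize}

Section II presents the model and the algorithm. Section III states the upper and lower bounds. Section IV discusses their consequences and limits, and Section V concludes. The proofs are in the appendices, and Table~\ref{tab} lists the notation.

\begin{table}[!ht]
\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{|l|l|}
\hline
{\bf Notation}&{\bf Description}\\\hline
$N$, $M$, $K$, $R$&Numbers of devices, blocks per round, rounds, and blocks in total\\\hline
$p_k$, $U_k$&Weight and success probability of device $k$\\\hline
$E$&Number of stochastic gradients per packet\\\hline
$\tau$, $W$&Patience and first successful attempt of a session\\\hline
$C$, $Z$&Cost and aggregation weight of a session\\\hline
$b_t$, $n_t$&Numbers of sessions in step $t$ and in steps $1,\dots,t$\\\hline
$\nu$&Number of steps completed by the deadline\\\hline
\end{tabular}
\end{table}

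\section{System Model and Proposed FL Algorithm}
\subsection{Network Model}
We use the link model of sampling Scheme II in \cite{salehi}. In each round, the BS assigns each of $M$ resource blocks to one of $N$ devices, and a device may receive several blocks. A block assigned to device $k$ delivers its packet with probability $U_k\in[0,1]$, independently of everything else. The BS sees which blocks succeed, and the downlink is reliable. Devices communicate only with the BS.

We call an algorithm \emph{blind} if neither the BS nor the devices have any information on $\{U_k\}$ beyond the observed successes and failures.

\subsection{Federated Learning}
The BS solves
\[
\min_{w\in\cW}\ F(w)=\sum_{k=1}^Np_kF_k(w),
\]
where $p_k\ge0$, $\sum_kp_k=1$, and $\cW\subset\mathbb R^d$ is closed and convex. We write $w^*$ for the minimizer, $F^*=F(w^*)$, and $\Pi$ for the projection onto $\cW$. In our algorithm, the packet $g_k(w)$ of device $k$ is the average of $E\ge1$ fresh stochastic gradients of $F_k$ at $w$.

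The algorithm uses the parameters
\[
H=\lfloor R/10\rfloor,\qquad \omega=\log_2M\cdot\log_2R,\qquad
\rho=\min\Big\{\frac1{2\kappa},\frac{6(1+\omega)}{\sqrt K}\Big\},
\]
and the deterministic sequences
\begin{gather*}
s_1=1,\qquad s_{j+1}=\Big(1-\frac1{2j}\Big)s_j,\\
n_0=0,\qquad b_t=\max\{1,\lfloor\rho n_{t-1}\rfloor\},\qquad n_t=n_{t-1}+b_t,\qquad \eta_t=\frac{b_t}{\mu n_t}.
\end{gather*}
Step $t$ may last several rounds. It has three parts.

\textbf{Sampling and Broadcasting}: The BS opens $b_t$ independent \emph{sessions}, numbered $i=n_{t-1}+1,\dots,n_t$. Session $i$ draws a device $k_i$ with probabilities $\{p_k\}$. It independently draws a \emph{patience} $\tau_i\in\{1,\dots,H\}$ with $\Pb(\tau_i\ge j)=s_j$ for $j\le H$. The device receives $w_{t-1}$ and prepares a packet $g_i=g_{k_i}(w_{t-1})$. A device that is drawn in several sessions prepares an independent packet for each.

\textbf{Polling}: The packet is transmitted until it is received or $\tau_i$ attempts have failed. The session then closes. If at least $M$ sessions are open in a round, $M$ of them get one block each. If $a<M$ are open, all $M$ blocks are shared so that each gets $\lfloor M/a\rfloor$ or $\lceil M/a\rceil$. The blocks of a session are read in a fixed order, and those that come after its closing are discarded.

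\textbf{Aggregation}: Let $W_i$ be the number of the first attempt that would succeed with unlimited patience. Given $k_i=k$, it is geometric with parameter $U_k$, and it is infinite if $U_k=0$. The cost and the weight of the session are
\[
C_i=\min\{W_i,\tau_i\},\qquad
Z_i=\begin{cases}1/s_{W_i},&W_i\le\tau_i,\\0,&\text{otherwise.}\end{cases}
\]
The BS observes both. When all $b_t$ sessions have closed, it sets
\begin{equation}\label{eq:update}
w_t=\Pi(w_{t-1}-\eta_t\hat g_t),\qquad \hat g_t=\frac1{b_t}\sum_{i=n_{t-1}+1}^{n_t}Z_ig_i.
\end{equation}

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$K$, $M$, $\mu$, $L$, $\{p_k\}$, and $w_0\in\cW$}
\For{$t=1,2,\dots$, until $K$ rounds have elapsed}{
Open $b_t$ sessions and send $w_{t-1}$ to their devices\;
Poll until every session has closed\;
Compute $w_t$ by \eqref{eq:update}\;}
Let $\nu$ be the number of completed steps\;
\Return{$w_\nu$ and $\bar w=\sum_{t=1}^\nu b_tn_tw_t\big/\sum_{t=1}^\nu b_tn_t$}
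\caption{Blind FL with Random Patience}\label{algo}
\end{algorithm}

\textbf{Algorithm~\ref{algo}} summarizes the procedure. It keeps no record of a device once its session is over.

\subsection{Cost, Weight, and Duration of the Sessions}
For the analysis, we let the algorithm continue past the deadline, and we attach a separate sequence of channel outcomes to each session. The triples $(k_i,\tau_i,W_i)$ are then i.i.d. We drop the index for a generic session and write $\bar C=\Ex C$ and $S_m=C_1+\dots+C_m$. Throughout the analysis of the algorithm, we suppose that
\begin{equation}\label{eq:burn}
R\ge10\qquad\text{and}\qquad K\ge12\kappa\omega.
\end{equation}
These conditions involve neither $N$ nor $\{U_k\}$, and the second is void for $M=1$.

\begin{Lemma}\label{lem:session}
For any success probabilities, $\Ex[Z\mid k]=1-(1-U_k)^H$, and
\[
\Ex Z^2\le\frac\pi2\bar C,\qquad
\Pb(W>H)\le\frac{\bar C}{\sqrt H},\qquad
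\bar C\le\sqrt R\,\Psi\le\Lambda.
\]
\end{Lemma}

\begin{Lemma}\label{lem:time}
Let $\delta=3\omega/(\rho K)$. Then $\delta\le1/2$, and in every realization
\[
\nu\ge1,\qquad S_{n_\nu}\le R,\qquad S_{n_{\nu+1}}>(1-\delta)R.
\]
\end{Lemma}
\begin{IEEEproof}
Both lemmas are proved in \textbf{Appendix A}.
\end{IEEEproof}

\section{Convergence Analysis and Optimality}
\subsection{Convergence Rate}
\begin{Assumption}
$F$ is $\mu$-strongly convex on $\mathbb R^d$.
\end{Assumption}
\begin{Assumption}
$F$ is $L$-smooth on $\mathbb R^d$.
\end{Assumption}
\begin{Assumption}
For all $k$ and $w\in\cW$, $\Ex g_k(w)=\nabla F_k(w)$ and $\Ex\|g_k(w)\|^2\le G^2$.
\end{Assumption}
These are weaker forms of Assumptions 1, 2 and 4 of \cite{salehi}. In particular, the local losses need not be convex. We impose the gradient bound only on $\cW$, because no strongly convex function satisfies it on all of $\mathbb R^d$. For an unconstrained problem, one can take for $\cW$ a ball around $w_0$ of radius at least $\|\nabla F(w_0)\|/\mu$.

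\begin{Theorem}\label{thm:rate}
There is an absolute constant $c_0$ such that, under \textbf{Assumptions 1 to 3} and \eqref{eq:burn}, for all $N$, $\{p_k\}$ and $\{U_k\}\in[0,1]^N$, Algorithm~\ref{algo} satisfies
\[
\Ex[F(\bar w)-F^*]\le c_0\,\frac{G^2}{\mu}\left(\sum_{k=1}^Np_k\min\Big\{1,\frac1{\sqrt{KMU_k}}\Big\}\right)^{2}.
\]
\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix B}.
\end{IEEEproof}

The main difficulty is that $\nu$ is correlated with the gradient noise and need not concentrate, since one session can take a tenth of the budget. Our treatment of this point gives a large $c_0$. When the success probabilities are bounded below, we obtain the sharp constant.

\begin{Theorem}\label{thm:sharp}
Fix $u>0$, $M$ and $\kappa$. As $K\to\infty$, Algorithm~\ref{algo} satisfies
\[
\Ex\|w_\nu-w^*\|^2\le\Big(\frac\pi2+o(1)\Big)\frac{G^2\Lambda^2}{\mu^2KM},
\]
uniformly over $N$, $\{p_k\}$, $\{U_k\}\in[u,1]^N$, and all problems that satisfy \textbf{Assumptions 1 to 3}. If $\{U_k\}$ is known and the weight $1/s_W$ is replaced by $U_k^{-1/2}$, the same holds with $1$ in place of $\pi/2$.
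\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix C}.
\end{IEEEproof}

\subsection{Lower Bounds}
Below, an algorithm may be randomized, may schedule adaptively, and has unlimited memory and computation at the BS. It returns some $\hat w\in\cW$ after $K$ rounds. We say that its \emph{devices are memoryless} if each packet is computed from a message of the BS and at most $E$ fresh stochastic gradients, at points of the device's choice. The BS may have a packet retransmitted. This class contains Algorithm~\ref{algo} and the algorithm of \cite{salehi}.

All hard instances are one-dimensional quadratics that satisfy \textbf{Assumptions 1 to 3} for any given $G$ and $L\ge\mu$.

\begin{Theorem}\label{thm:lower}
Fix any $K$, $M$, $E$, $\{p_k\}$ and $\{U_k\}$, and an algorithm that may know all of them.
\begin{enumerate}
\item[(a)] If the devices are memoryless, some instance has $\Ex[F(\hat w)-F^*]\ge G^2\Psi^2/(320\mu)$. If also $\min_kU_k\ge u>0$ and $R\ge256$, some instance has
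\[
\Ex\|\hat w-w^*\|^2\ge\Big(\frac1{1-4/\sqrt R}+\frac{\pi^2}{u\sqrt R}\Big)^{-1}\frac{G^2\Lambda^2}{\mu^2R}.
\]
\item[(b)] Let the devices have exact gradients and unlimited memory, computation and packet length. If $\Psi^2\ge100\sum_kp_k^2$, some instance has $\Ex[F(\hat w)-F^*]\ge G^2\Psi^2/(2600\mu)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix D}.
\end{IEEEproof}

For equal weights, the condition in (b) reads $\Psi^2\ge100/N$. It holds for all links when $N\ge100R$. The next theorem shows that the factor $\pi/2$ is unavoidable. It covers algorithms that keep probing a device after hearing it in order to learn its link.

\begin{Theorem}\label{thm:blind}
For every $\varepsilon>0$ there are $u>0$ and $R_0$ with the following property. Let $R=KM\ge R_0$, let $N$ be sufficiently large in terms of $\varepsilon$ and $R$, and let $p_k=1/N$. Then every blind algorithm, even with devices as in \textbf{Theorem~\ref{thm:lower}}(b), has an instance with $\{U_k\}\in[u,1]^N$ on which
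\[
\Ex\|\hat w-w^*\|^2\ge\Big(\frac\pi2-\varepsilon\Big)\frac{G^2\Lambda^2}{\mu^2KM}.
\]
\end{Theorem}
\begin{IEEEproof}
See \textbf{Appendix E}.
\end{IEEEproof}

\section{Further Analysis and Comparison}
\subsection{Effect of Weak Links}
A device contributes at most $p_k$ to $\Psi$, whatever its link. The rate is therefore governed by the total weight of the weak links.

\begin{Corollary}
Suppose that $\sum_{k:U_k\le x}p_k\le Ax^\alpha$ for all $x\in[1/R,1]$, with fixed $A,\alpha>0$. Under the conditions of \textbf{Theorem~\ref{thm:rate}},
\[
\Ex[F(\bar w)-F^*]=\frac{G^2}\mu\times
\begin{cases}
\mathcal O(R^{-1}),&\alpha>1/2,\\
\mathcal O(R^{-1}\log^2R),&\alpha=1/2,\\
\mathcal O(R^{-2\alpha}),&\alpha<1/2.
\end{cases}
\]
\end{Corollary}
\begin{IEEEproof}
Writing the minimum in \eqref{eq:psi} as an integral over its level sets gives $\Psi\le R^{-1/2}+A\int_{R^{-1/2}}^1(Ry^2)^{-\alpha}\,dy$.
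\end{IEEEproof}

Such tails arise, for example, in a population with success probability $e^{-cr^2}$ at distance $r$ and link distances with $\Pb(r>x)=e^{-c'x^2}$. In that case $\alpha=c'/c$. For $1/2<\alpha\le1$, the population mean of $1/U$ is infinite, yet the corollary gives the rate $1/R$.

\subsection{Scheduling Policy}
Without the cap $H$, a session spends on average exactly $p_kU_k^{-1/2}$ blocks on device $k$, as shown in Appendix A. These are the proportions of the square-root allocation used in \cite{mohri}. For equal weights, they also solve the scheduling problem in \cite[Sec.~IV-B]{salehi}. Random patience thus produces the optimal schedule for known links from the first session on. The factor $\pi/2$ is due entirely to using the random weight $1/s_W$ in place of $U_k^{-1/2}$.

\subsection{Comparison with the Existing Works}
Let $p_k=1/N$ and $M<N$. Since $\sum_kq_k=M$, the Cauchy--Schwarz inequality gives $\sum_kp_k/(q_kU_k)\ge N\Lambda^2/M$. As $\Lambda\ge1$, both sampling schemes of \cite{salehi} have $B\ge(N-M)\Lambda^2/M$ under every schedule. For $K\ge8\kappa$, the right-hand side of \eqref{eq:source} is therefore at least
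\[
\frac{4\kappa EG^2B}{\mu K}\ge4\kappa E(N-M)\,\frac{G^2\Lambda^2}{\mu R}\ge4\kappa E(N-M)\,\frac{G^2\Psi^2}{\mu}.
\]
So \textbf{Theorem~\ref{thm:rate}} improves on \eqref{eq:source} by a factor of order at least $\kappa E(N-M)$.

For known links, importance sampling \cite{mohri} already gives the order $\Lambda^2/R$. Relative to that bound, we remove the knowledge of the links, and we replace $\Lambda^2/R$ by the minimax quantity $\Psi^2$, which can be smaller by an arbitrary factor. The gain is also unbounded relative to weighting without scheduling, whose variance involves $\sum_kp_k/U_k$. For instance, if a fraction $x$ of the weight has $U_k=x^2$ and the rest has $U_k=1$, then $\Lambda^2\le4$ while $\sum_kp_k/U_k\ge1/x$.

Our results have three limits. They concern a new algorithm, which uses transmission feedback for scheduling, and they do not sharpen the analysis of local SGD itself. We do not claim that the initial period \eqref{eq:burn} is the shortest possible. Finally, the lower bounds are worst-case over \textbf{Assumptions 1 to 3}. If local gradients are nearly exact, variance reduction \cite{scaffold,grudzien,focus} can be faster. By \textbf{Theorem~\ref{thm:lower}}(b), it can improve the worst-case order only after the error has fallen to the order of $G^2\sum_kp_k^2/\mu$.

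\section{Conclusion}
We have shown that $G^2\Psi^2/\mu$ is the minimax error of strongly convex FL over unreliable uplinks, for memoryless devices and for large cells, once a short initial period has passed. A simple randomized retransmission rule attains this rate without any channel statistics. Over all cell sizes, the lack of these statistics multiplies the asymptotic mean squared error by exactly $\pi/2$. Extending this constant to links that are correlated over time is left open.

\section*{Appendix A: Proofs of Lemmas 1 and 2}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:session}]
Let $c_j=s_1+\dots+s_j$. Since $2js_{j+1}=(2j-1)s_j$, induction gives $c_j=(2j-1)s_j$. By Wallis' product,
\begin{equation}\label{eq:wallis}
c_js_j=\prod_{i=1}^{j-1}\frac{(2i-1)(2i+1)}{(2i)^2}\in\Big[\frac2\pi,1\Big].
\end{equation}
Hence $c_j^2=(2j-1)c_js_j\le2j$. Also $c_{j+1}/c_j=1+1/(2j)\ge\sqrt{1+1/j}$, so $c_j\ge\sqrt j$.

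Averaging over the patience gives
\[
\Ex[Z\mid k,W]=\one(W\le H),\quad
\Ex[Z^2\mid k,W]=\frac{\one(W\le H)}{s_W},\quad
\Ex[C\mid k,W]=c_{\min\{W,H\}},
\]
where the middle expression is zero for $W>H$. The first identity gives $\Ex[Z\mid k]$. The other two, with \eqref{eq:wallis}, give $\Ex Z^2\le\frac\pi2\bar C$. The third gives $\bar C\ge\sqrt H\,\Pb(W>H)$ and $\Ex[C\mid k]\le\sqrt{2H}\le\sqrt R$.

Finally, $s_j=4^{-(j-1)}\binom{2j-2}{j-1}$, so the binomial series yields
\begin{equation}\label{eq:series}
\Ex[C\mid k]=\sum_{j=1}^Hs_j(1-U_k)^{j-1}\le\sum_{j=1}^\infty s_j(1-U_k)^{j-1}=U_k^{-1/2}.
\end{equation}
Thus $\bar C\le\sum_kp_k\min\{\sqrt R,U_k^{-1/2}\}=\sqrt R\,\Psi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:time}]
By \eqref{eq:burn}, $\delta\le\max\{6\kappa\omega/K,1/(2\sqrt K)\}\le1/2$. The first step has one session, which receives all blocks and costs at most $H\le R$. So $\nu\ge1$. The completed sessions use distinct blocks, so $n_\nu\le S_{n_\nu}\le R$.

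Within a step, a session has discarded blocks only in the round in which it closes. Order the sessions by closing round, and consider the $a$-th from the end. At least $a$ sessions are open at the start of its closing round. It therefore discards at most $\lceil M/a\rceil-1\le M/a$ blocks, and none if $a\ge M$. Since $x\le\log_2(1+x)$ on $[0,1]$, a step discards at most $M\sum_{a<M}1/a\le M\log_2M$ blocks. Step $\nu+1$ ends after round $K$, so
\[
S_{n_{\nu+1}}+(\nu+1)M\log_2M>R.
\]
Since $b_t\ge\rho n_{t-1}/2$, we have $R\ge n_\nu\ge(1+\rho/2)^{\nu-1}\ge2^{\rho(\nu-1)/2}$. Hence $\nu+1\le2+2\rho^{-1}\log_2R\le3\rho^{-1}\log_2R$, and the last claim follows.
\end{IEEEproof}

\section*{Appendix B: Proof of Theorem 1}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
On $\cW$, the assumptions give $\|\nabla F_k(w)\|\le G$ and $\langle\nabla F(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$. In particular, $\|w-w^*\|\le G/\mu$. Define
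\[
d_t=\|w_t-w^*\|,\qquad r_t=(\Ex d_t^2)^{1/2},\qquad
A(m)=\sum_{t\ge1:\,n_t\le m}b_tn_t\big(F(w_t)-F^*\big).
\]
We first treat a fixed number of steps. We allow general session laws, because we will change the measure afterwards.

\begin{Lemma}\label{lem:sgd}
Let the sessions be independent, with possibly different laws. Suppose that, for all $i$ and $w\in\cW$,
\[
\|\Ex[Z_ig_{k_i}(w)]-\nabla F(w)\|\le\beta,\qquad \Ex\|Z_ig_{k_i}(w)\|^2\le V,
\]
where $V\ge G^2$. Then, for all $t,m\ge1$,
\[
\mu r_t\le\beta+\sqrt{V/n_t},\qquad \Ex A(m)\le\frac6\mu(Vm+\beta^2m^2).
\]
\end{Lemma}
\begin{IEEEproof}
Write $\hat g_t=\nabla F(w_{t-1})+e_t+\xi_t$. Here $e_t$ is determined by the past and $\|e_t\|\le\beta$. Given the past, $\xi_t$ has mean zero and second moment at most $V/b_t$. Put $\alpha_t=\mu\eta_t=b_t/n_t$.

\emph{Distance.} If $b_t\ge2$, then $\eta_t\le\rho/\mu\le1/(2L)$, so the map $w\mapsto w-\eta_t\nabla F(w)$ is $(1-\alpha_t)$-Lipschitz. Since $w^*=\Pi(w^*-\eta_t\nabla F(w^*))$,
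\begin{equation}\label{eq:path}
d_t\le\|x_t-\eta_t\xi_t\|,\qquad \|x_t\|\le(1-\alpha_t)d_{t-1}+\eta_t\beta,
\end{equation}
where $x_t=w_{t-1}-w^*-\eta_t(\nabla F(w_{t-1})-\nabla F(w^*)+e_t)$ is determined by the past. Hence
\begin{equation}\label{eq:rec}
r_t^2\le\big((1-\alpha_t)r_{t-1}+\eta_t\beta\big)^2+\eta_t^2V/b_t.
\end{equation}
If $b_t=1$, expanding $\|w_{t-1}-w^*-\eta_t\hat g_t\|^2$ gives
\[
r_t^2\le(1-2\alpha_t)r_{t-1}^2+2\eta_t\beta r_{t-1}+\eta_t^2V.
\]
Adding $(\alpha_tr_{t-1}-\eta_t\beta)^2$ to the right-hand side shows that \eqref{eq:rec} holds in this case too.

With $y_t=\mu n_tr_t$, inequality \eqref{eq:rec} reads $y_t^2\le(y_{t-1}+b_t\beta)^2+b_tV$, and $y_0=0$. Induction gives $y_t\le\beta n_t+\sqrt{Vn_t}$, which is the first claim.

\emph{Loss.} Let $\Delta_t=w_t-w_{t-1}$. The projection and strong convexity give, respectively,
\begin{align*}
\langle\hat g_t,w_t-w^*\rangle&\le(d_{t-1}^2-d_t^2-\|\Delta_t\|^2)/(2\eta_t),\\
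F(w_{t-1})-F^*&\le\langle\nabla F(w_{t-1}),w_{t-1}-w^*\rangle-\mu d_{t-1}^2/2.
\end{align*}
Combining them, we obtain
\[
F(w_t)-F^*\le\frac{(1-\alpha_t)d_{t-1}^2-d_t^2}{2\eta_t}-\langle e_t+\xi_t,w_{t-1}-w^*\rangle+J_t,
\]
where $J_t=F(w_t)-F(w_{t-1})-\langle\hat g_t,\Delta_t\rangle-\|\Delta_t\|^2/(2\eta_t)$.

If $b_t=1$, we use that $F$ is $G$-Lipschitz on $\cW$ to get $J_t\le\eta_t(G+\|\hat g_t\|)^2/2$. If $b_t\ge2$, smoothness gives
\[
J_t\le\|e_t+\xi_t\|\,\|\Delta_t\|-\|\Delta_t\|^2/(4\eta_t)\le\eta_t\|e_t+\xi_t\|^2.
\]
In both cases, $\Ex J_t\le\eta_t(\beta^2+2V/b_t)\le2v_t/\mu$, where $v_t=\beta^2+V/n_t$.

Next, $\mu r_{t-1}\le\beta+\sqrt{2V/n_t}\le\sqrt{3v_t}$. For $t\ge2$ this follows from $n_t\le2n_{t-1}$, and for $t=1$ it follows from $\mu r_0\le G$. The expected inner product term is thus at most $\beta r_{t-1}\le2v_t/\mu$. Multiplying by $b_tn_t$, we get
\begin{align*}
b_tn_t\,\Ex[F(w_t)-F^*]
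&\le\frac\mu2(n_{t-1}^2r_{t-1}^2-n_t^2r_t^2)+\frac\mu2b_tn_{t-1}r_{t-1}^2+\frac{4b_tn_tv_t}\mu\\
&\le\frac\mu2(n_{t-1}^2r_{t-1}^2-n_t^2r_t^2)+\frac{6b_t(V+\beta^2n_t)}\mu.
\end{align*}
Summing over all $t$ with $n_t\le m$ proves the second claim.
\end{IEEEproof}

The next lemma controls the correlation between the loss and the elapsed time. Let $\psi=\bar C/\sqrt H$ and $m_0=H/\bar C\ge1$. Since $R/20\le H\le R/10$, \textbf{Lemma~\ref{lem:session}} gives $\psi^2\le20\Psi^2$.

\begin{Lemma}\label{lem:tilt}
Let $\lambda\in\mathbb R$, $y=e^{|\lambda|H}$, and $\varphi=\Ex e^{\lambda C}$. For all integers $m,l\ge1$,
\[
\Ex\Big[\frac{2A(2m)}{m^2}e^{\lambda S_l}\Big]\le800\,\varphi^l\Big(\frac{ym_0}m+y^4\Big)\frac{G^2\psi^2}\mu.
\]
\end{Lemma}
\begin{IEEEproof}
The left-hand side equals $\varphi^l\,\Ex_Q[2A(2m)/m^2]$, where $Q$ reweights each of the first $l$ sessions by the density $f=e^{\lambda C}/\varphi$. Under $Q$, the sessions remain independent, and the law of a packet given its device and model is unchanged.

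Since $0\le C\le H$, we have $f\le y$. Let $C'$ be an independent copy of $C$. The mean value theorem gives
\[
|f-1|\le\varphi^{-1}\,\Ex\big[|e^{\lambda C}-e^{\lambda C'}|\,\big|\,C\big]\le y|\lambda|(C+\bar C).
\]
By \textbf{Lemma~\ref{lem:session}} and $\Ex C^2\le H\bar C$, we have $\Ex Z\le1$ and $\Ex[ZC]\le\sqrt{\pi/2}\,\bar C\sqrt H$. So the bias of any session under $Q$ is at most
\[
G\,\Pb(W>H)+G\,\Ex[Z|f-1|]\le G\psi\big(1+(1+\sqrt{\pi/2})\,y\ln y\big)\le4y^2G\psi.
\]
Its second moment is at most $\frac\pi2y\bar CG^2=\frac\pi2ym_0\psi^2G^2$, and this bound is at least $G^2$. Now apply \textbf{Lemma~\ref{lem:sgd}} under $Q$.
\end{IEEEproof}

We can now prove the theorem. For $m=1,2,4,\dots$, let $\mathcal E_m=\{m\le n_\nu<2m\}$. Since $\sum_{t\le\nu}b_tn_t\ge n_\nu^2/2$, convexity gives
\[
\Ex[F(\bar w)-F^*]\le\sum_mT_m,\qquad T_m=\Ex\Big[\frac{2A(2m)}{m^2}\one(\mathcal E_m)\Big].
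\]

\emph{Case $m\le m_0$.} On $\mathcal E_m$, we have $n_{\nu+1}\le4m$, so \textbf{Lemma~\ref{lem:time}} gives $S_{4m}>R/2\ge5H$. Choose $\lambda\ge0$ so that $y=m_0/m$. Then $\one(\mathcal E_m)\le y^{-5}e^{\lambda S_{4m}}$. By convexity of the exponential, $\varphi\le1+(y-1)\bar C/H\le e^{1/m}$. \textbf{Lemma~\ref{lem:tilt}} with $l=4m$ yields
\[
T_m\le1600\,e^4\,\frac m{m_0}\,\frac{G^2\psi^2}\mu.
\]

\emph{Case $m>m_0$.} On $\mathcal E_m$, we have $S_m\le R$. Choose $\lambda=-1/R$. Then $y\le2$ and $\one(\mathcal E_m)\le e^{1+\lambda S_m}$. Also, $\varphi\le1-\bar C/(2R)\le e^{-1/(40m_0)}$, so $\varphi^m\le40m_0/m$. \textbf{Lemma~\ref{lem:tilt}} with $l=m$ yields
\[
T_m\le800\cdot18\cdot40\,e\,\frac{m_0}m\,\frac{G^2\psi^2}\mu.
\]

Both bounds form geometric series over the powers of two. Their total is at most an absolute constant times $G^2\psi^2/\mu\le20G^2\Psi^2/\mu$. \hfill$\blacksquare$

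\section*{Appendix C: Proof of Theorem 2}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}
Fix $\varepsilon\in(0,1/2)$. All estimates below depend only on $\varepsilon$, $u$, $M$ and $\kappa$. As $K\to\infty$, we have $\rho\to0$, $\delta\to0$ and $\rho R\to\infty$. \textbf{Lemma~\ref{lem:sgd}} applies with $V=\frac\pi2\bar CG^2$ and $\beta=G(1-u)^H$, and $\beta/G$ is exponentially small in $R$. Let
\[
m=R/\bar C\in[\sqrt u\,R,R],\qquad \mathcal T=\{t:(1-\varepsilon)m\le n_t\le(1+\varepsilon)m\}.
\]

Suppose that $\nu\notin\mathcal T$. For large $K$, \textbf{Lemma~\ref{lem:time}} and $n_{\nu+1}\le(1+\rho)n_\nu+1$ imply that
\[
S_{\lceil(1+\varepsilon)m\rceil}\le R\qquad\text{or}\qquad S_{\lfloor(1-\varepsilon/2)m\rfloor}>(1-\varepsilon/4)R.
\]
In either event, a sum of at most $2R$ i.i.d. costs deviates from its mean by at least $\varepsilon R/4$. Each cost is stochastically dominated by a geometric variable with parameter $u$. Bernstein's inequality therefore shows that $\Pb(\nu\notin\mathcal T)$ is exponentially small in $R$. Since $d_\nu\le G/\mu$, this event contributes $o(G^2/(\mu^2R))$ to the error.

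It remains to bound the maximum error over $\mathcal T=\{t_0,\dots,t_1\}$. For large $K$, these steps have $b_t\ge2$. Put $Y_t=\mu n_td_t$, $X_t=\mu n_tx_t$ and $\zeta_t=b_t\xi_t$. By \eqref{eq:path}, $Y_t\le\|X_t-\zeta_t\|$ and $\|X_t\|\le Y_{t-1}+b_t\beta$. Using $Y_{t-1}\le Gn_t$ and $\beta\le G$, we obtain
\begin{equation}\label{eq:max}
Y_t^2\le Y_{t-1}^2+3\beta Gb_tn_t-2\langle X_t,\zeta_t\rangle+\|\zeta_t\|^2.
\end{equation}
\textbf{Lemma~\ref{lem:sgd}} gives $\Ex Y_{t_0}^2\le(1+\varepsilon+o(1))Vm$, and $\Ex\|X_t\|^2\le4Vm$ for large $K$. The batch sizes for $t_0<t\le t_1$ sum to at most $2\varepsilon m$. Over this range, the three increments in \eqref{eq:max} are bounded as follows.
\begin{itemize}
\item The terms $3\beta Gb_tn_t$ sum to $o(G^2)$.
\item The terms $\|\zeta_t\|^2$ have total expectation at most $2\varepsilon Vm$.
\item The terms $\langle X_t,\zeta_t\rangle$ are martingale differences with total variance at most $8\varepsilon V^2m^2$. By Doob's inequality, their largest absolute partial sum has expectation at most $2\sqrt{8\varepsilon}\,Vm$.
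\end{itemize}
Therefore,
\[
\Ex\max_{t\in\mathcal T}d_t^2\le\frac{1+3\varepsilon+4\sqrt{8\varepsilon}+o(1)}{(1-\varepsilon)^2}\,\frac V{\mu^2m}.
\]
Here $V/m=\frac\pi2G^2\bar C^2/R\le\frac\pi2G^2\Lambda^2/R$. Since $\Lambda\ge1$ and $\varepsilon$ is arbitrary, the first claim follows.

For known links, $Z=U_k^{-1/2}\one(W\le\tau)$. By \eqref{eq:series}, $\Pb(W\le\tau\mid k)=U_k\Ex[C\mid k]$, so $\Ex Z^2=\bar C$. Since $s_j$ decreases, the terms with $j>H$ in \eqref{eq:series} sum to at most $(1-U_k)^HU_k^{-1/2}$. Hence $1-(1-u)^H\le\Ex[Z\mid k]\le1$. The argument above then applies with the same $\beta$ and with $V=\bar CG^2$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem 3}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}
We use the van Trees inequality \cite{gill} in the following form. Let $\theta$ have density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Suppose that the data have a likelihood that is absolutely continuous in $\theta$, a score with mean zero, and Fisher information at most $I$ for all $\theta$. Then every estimator satisfies
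\begin{equation}\label{eq:vt}
\Ex(\hat\theta-\theta)^2\ge\big(I+\pi^2/\theta_0^2\big)^{-1}.
\end{equation}
Our observations are finite-valued or Gaussian, so these regularity conditions hold.

We condition on the internal randomness of the algorithm. We also let the BS assign the $R$ blocks one at a time, seeing each outcome before the next assignment, which can only help it. The conditional scores are martingale differences. So the Fisher information of the transcript is the sum of the expected conditional informations of the $R$ blocks.

All instances have $F_k(w)=\frac\mu2w^2-a_kw$. A lower bound on the average risk over random instances implies the same bound for some instance.

\emph{Part (a).} Let $\chi\in(0,1/4]$, $c>0$ and $\theta_0=1$. Set
\[
h_k=\min\{\chi,c(RU_k)^{-1/2}\},\qquad a_k=G\theta h_k,\qquad \cW=[-\chi G/\mu,\chi G/\mu].
\]
A stochastic gradient is $\mu w-\xi$, where $\xi$ is Gaussian with mean $a_k$ and variance $E(1-4\chi^2)G^2$. \textbf{Assumption 3} holds because $|\mu w-a_k|\le2\chi G$. The minimizer is $w^*=G\theta\sum_kp_kh_k/\mu$.

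At every success, give the BS $E$ fresh samples $\xi$ of the scheduled device. From these, it can simulate any packet of a memoryless device. A block then carries information $U_kh_k^2/(1-4\chi^2)\le c^2/(R(1-4\chi^2))$. By \eqref{eq:vt},
\[
\Ex(\hat w-w^*)^2\ge\frac{G^2(\sum_kp_kh_k)^2}{\mu^2\big(c^2/(1-4\chi^2)+\pi^2\big)}.
\]
For $\chi=c=1/4$, this is at least $G^2\Psi^2/(160\mu^2)$. The first claim follows from $F(\hat w)-F^*=\frac\mu2(\hat w-w^*)^2$. For the second, take $\chi=R^{-1/4}$ and $c=\chi\sqrt{Ru}$, so that $\sum_kp_kh_k=c\Lambda/\sqrt R$.

\emph{Part (b).} Let $\theta_0=1$ and $h_k=\frac12\min\{1,(RU_k)^{-1/2}\}$. Given $\theta$, draw independent signs $x_k\in\{-1,1\}$ with means $\theta h_k$. Set $a_k=Gx_k/2$ and $\cW=[-G/(2\mu),G/(2\mu)]$. Then $w^*=\frac G{2\mu}X$, where $X=\sum_kp_kx_k$.

At the first success of device $k$, reveal $x_k$ to the BS, which can then simulate the device completely. A block of an unheard device carries information $U_kh_k^2/(1-\theta^2h_k^2)\le1/(3R)$. A block of a heard device carries none. Put $\hat X=2\mu\hat w/G$. Given $\theta$, the variable $X$ has mean $\theta\Psi/2$ and variance at most $\sum_kp_k^2\le\Psi^2/100$. By \eqref{eq:vt} and the triangle inequality,
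\[
\big(\Ex(\hat X-X)^2\big)^{1/2}\ge\frac\Psi{2\sqrt{1/3+\pi^2}}-\frac\Psi{10}\ge\frac\Psi{18}.
\]
The claim follows from $F(\hat w)-F^*=G^2(\hat X-X)^2/(8\mu)$. \hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem 4}
\renewcommand{\theequation}{E.\arabic{equation}}\setcounter{equation}{0}
We draw the success probabilities at random and correlate the data of each device with its link. The distribution is chosen so that no block carries much more than $2/\pi$ units of information, whatever the history of the polled device.

For a law $P$ on $(0,1)$, let $P_{i,j}(dx)\propto x^i(1-x)^jP(dx)$ be the posterior after $i$ successes and $j$ failures. For a function $h$ and $U\sim P_{i,j}$ with mean $\bar U$, define
\[
I_{0,j}=\frac{(\Ex[Uh(U)])^2}{\bar U},\qquad
I_{i,j}=\frac{\Cov(U,h(U))^2}{\bar U(1-\bar U)}\quad(i\ge1).
\]

\begin{Lemma}\label{lem:prior}
For every $\varepsilon'\in(0,1)$, there are $u>0$, a law $P$ on $[u,1)$, and a bounded $h\ge0$ such that
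\[
\Ex_Ph(U)\ge(1-\varepsilon')\,\Ex_PU^{-1/2}
\qquad\text{and}\qquad
I_{i,j}\le\frac2\pi+\varepsilon'\quad\text{for all }i,j\ge0.
\]
\end{Lemma}
\begin{IEEEproof}
\emph{Step 1: no truncation.} Let $P=\mathrm{Beta}(a_0,b_0)$ with $a_0>1/2$, and let $h(x)=x^{-1/2}$. Then $P_{i,j}=\mathrm{Beta}(a,b)$ with $a=a_0+i$ and $b=b_0+j$. Put $z=a+b$. We use the log-convexity bound $\Gamma(x)^2\le\Gamma(x-\frac12)\Gamma(x+\frac12)$.

For $i=0$,
\[
I_{0,j}=\frac{\Gamma(a_0+\frac12)^2}{a_0\Gamma(a_0)^2}\cdot\frac{z\,\Gamma(z)^2}{\Gamma(z+\frac12)^2}
\le\frac{\Gamma(a_0+\frac12)^2}{a_0\Gamma(a_0)^2}\Big(1+\frac1{2b_0}\Big).
\]
The first factor tends to $2/\pi$ as $a_0\downarrow1/2$. Fix $a_0$ and $b_0$ so that the right-hand side is below $2/\pi+\varepsilon'$.

For $i\ge1$, we have $a>3/2$, and
\[
m:=\Ex U^{-1/2}=\frac{\Gamma(a-\frac12)\Gamma(z)}{\Gamma(a)\Gamma(z-\frac12)}\le\sqrt{\frac{z-\frac12}{a-1}},\qquad
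\Cov(U,U^{-1/2})=-\frac{mb}{2z(z-\frac12)}.
\]
Since $\bar U(1-\bar U)=ab/z^2$, it follows that
\[
I_{i,j}=\frac{m^2b}{4a(z-\frac12)^2}\le\frac1{4a(a-1)}\le\frac13<\frac2\pi.
\]

\emph{Step 2: bounding $h$.} Replace $h$ by $\min\{x^{-1/2},h_0\}$. As $\Ex_PU^{-1/2}<\infty$, we can fix $h_0$ with $\Ex_Ph>(1-\varepsilon')\Ex_PU^{-1/2}$. Clearly $I_{0,j}$ does not increase. Both $h(x)$ and $x^{-1/2}-h(x)$ are nonincreasing, so both have nonpositive covariance with $U$. Hence $I_{i,j}$ does not increase for $i\ge1$ either.

\emph{Step 3: bounding $U$ below.} Replace $P$ by its conditional law on $[u,1)$. As $u\downarrow0$, the two expectations in the lemma and each fixed $I_{i,j}$ converge to their values in Step 2, where all inequalities are strict. It thus suffices to control the pairs $(i,j)$ outside a finite set that does not depend on $u$.

For $i\ge1$, integrate the derivative of $x^a(1-x)^b(x-\bar U)$ over $[u,1]$. The result is nonnegative because $\bar U\ge u$. This gives
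\[
z\Var(U)\le\Ex[U(1-U)]\le\bar U(1-\bar U).
\]
By the Cauchy--Schwarz inequality, $I_{i,j}\le h_0^2/z$. This is at most $1/2$ once $i+j\ge2h_0^2$.

For $i=0$, we have $I_{0,j}\le h_0^2\bar U$. The posterior mean $\bar U$ is nonincreasing in $j$, because each failure reweights the law by a decreasing function. Fix $j_1$ with $h_0^2a_0/(a_0+b_0+j_1)<1/2$. For all small $u$, we then have $h_0^2\bar U<1/2$ at $j=j_1$, and hence at all $j\ge j_1$. Since $1/2<2/\pi$, the proof is complete.
\end{IEEEproof}

Take $u$, $P$ and $h\le h_0$ from \textbf{Lemma~\ref{lem:prior}}. Let $\theta_0=R^{-1/4}$ and $\chi=\theta_0h_0$, with $R$ so large that $\chi<1$. Draw $\theta$ as in \eqref{eq:vt}. Given $\theta$, draw i.i.d. pairs $(U_k,x_k)$ with $U_k\sim P$ and
\[
\Pb(x_k=\pm1\mid U_k)=\frac{1\pm\theta h(U_k)}2.
\]
With $G'=G/(1+\chi)$, set $F_k(w)=\frac\mu2w^2-G'x_kw$ and $\cW=[-\chi G'/\mu,\chi G'/\mu]$. The exact gradients are bounded by $G$ on $\cW$.

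As in Appendix D, assign the blocks one at a time, and reveal $x_k$ at the first success of device $k$. The algorithm is blind, so its execution can be simulated from this transcript. Given $\theta$ and the transcript so far, the pairs $(U_k,x_k)$ remain independent, because the likelihood factorizes over the devices. Consider the next block, assigned to a device with $i$ successes and $j$ failures. In the following two cases, all moments are taken under $P_{i,j}$.

\emph{Unheard device ($i=0$).} The conditional law of its success probability is $P_{0,j}$. The block fails with probability $1-\bar U$. It succeeds and reveals the sign $x$ with probability $(\bar U+\theta x\Ex[Uh])/2$. Its Fisher information is therefore at most $I_{0,j}/(1-\chi)$.

\emph{Heard device ($i\ge1$) with sign $x$.} The conditional law of its success probability is proportional to $(1+\theta xh)P_{i,j}$. Let $\Omega=1+\theta x\Ex h\ge1-\chi$. The block succeeds with probability $q=(\bar U+\theta x\Ex[Uh])/\Omega$, and
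\[
\frac{\partial q}{\partial\theta}=\frac{x\Cov(U,h)}{\Omega^2},\qquad
q(1-q)\ge\frac{(1-\chi)^2\,\bar U(1-\bar U)}{\Omega^2}.
\]
Its Fisher information is therefore at most $I_{i,j}/(1-\chi)^4$.

So the whole transcript has information at most $R(2/\pi+\varepsilon')(1-\chi)^{-4}$, for every $N$ and every blind algorithm. Let $w_\theta=G'\theta\,\Ex_Ph/\mu$, which lies in $\cW$. By \eqref{eq:vt},
\begin{equation}\label{eq:final}
\Ex(\hat w-w_\theta)^2\ge
\frac{(1-\varepsilon')^2(1+\chi)^{-2}}{(2/\pi+\varepsilon')(1-\chi)^{-4}+\pi^2R^{-1/2}}
\cdot\frac{G^2(\Ex_PU^{-1/2})^2}{\mu^2R}.
\end{equation}
Choose $\varepsilon'$ small, and then $R_0$ large, so that the first factor exceeds $\pi/2-\varepsilon/2$ for all $R\ge R_0$.

The true minimizer is $w^*=\Pi\big(G'\sum_kx_k/(\mu N)\big)$. Since $\Pi$ is nonexpansive, $\Ex(w^*-w_\theta)^2\le G^2/(\mu^2N)$. Also, $\Lambda=N^{-1}\sum_kU_k^{-1/2}$ satisfies $\Ex\Lambda^2\le(\Ex_PU^{-1/2})^2+1/(uN)$. For $N$ large in terms of $\varepsilon$ and $R$, inequality \eqref{eq:final} and the triangle inequality thus give
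\[
\Ex\left[(\hat w-w^*)^2-\Big(\frac\pi2-\varepsilon\Big)\frac{G^2\Lambda^2}{\mu^2R}\right]\ge0.
\]
Hence the claimed bound holds for some realization of $\{(U_k,x_k)\}$. \hfill$\blacksquare$

\end{document}
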